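# Depth multiplies dimension: optimal rates for pruning DNNs on a data manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning is believed to become harder as a network gets deeper and as the intrinsic dimension $k$ of its data grows. We determine the worst-case law behind both effects. Consider ReLU networks of depth $L$ and arbitrary width, with the weights of each neuron bounded in $l_1$ norm. On $k$-dimensional data, the best error achievable with $s$ non-zero parameters is, up to logarithmic factors,

$$s^{-\frac12-\frac1{k_L}},\qquad k_L=k\Big(1+\frac k2+\dots+\Big(\frac k2\Big)^{L-1}\Big).$$

A deep network therefore behaves like a single neuron on data of dimension $k_L$. This dimension grows exponentially with depth if $k>2$, grows linearly if $k=2$, and stays bounded if $k<2$. The upper bound depends on neither the width nor the ambient dimension. It is attained at the original depth on Lipschitz graphs, and with four extra layers under a covering number assumption alone. The lower bound holds for every pruning method, with unlimited retraining. We also obtain a margin bound for the generalization error whose exponent is optimal, and strictly smaller than those of the manifold-based and the norm-based bounds.

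## 1 Introduction

Trained deep neural networks (DNNs) usually have many more weights than they need. The simplest way to remove weights is hard thresholding [14]. Smart pruning methods such as Net-Trim [1], LOBS [10], coresets [7] and FeTa [23] also use the data, and they refit the weights that survive.

Pitas, Davies and Vandergheynst [23] asked what governs the damage done by pruning. Building on [26, 29], they derived a bound that worsens with the remaining depth and with the dimension $k$ of the data manifold, and they observed both trends in experiments. Ankner et al. [3] studied the role of dimension further. The bound of [23] cannot tell whether these effects are real limits. Depth enters it through a product of operator norms, which disappears for normalized layers, and it does not relate $k$ to the number of weights kept. We ask how many weights are actually needed, as a function of depth and dimension together.

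Earlier work offers two kinds of answer. The first uses only that the network is Lipschitz. Approximation theory on low-dimensional sets [20, 21] then gives error $s^{-1/k}$ at bounded depth. The second ignores the manifold and uses the weight norms. It underlies the sampling and capacity bounds of [4, 5, 9, 11, 13], and gives the exponent $1/2$ at best. Exponents above $1/2$ are known for one hidden layer on a Euclidean ball [17, 19, 24, 25]. Width-independent compression of deep networks has also been studied under other hypotheses [27, 28]. We know of no earlier result that beats both $1/2$ and $1/k$ for norm-bounded deep ReLU networks, or that shows their optimal exponent to depend on depth.

### 1.1 Contributions

- We give a pruning scheme with error $s^{-1/2-1/k_L}$, up to logarithmic factors. The exponent exceeds $\max(1/2,1/k)$ at every depth.
- We prove a matching lower bound against all sparse networks. Depth thus makes pruning harder even when no layer amplifies perturbations.
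- We show that the generalization error at margin $\gamma$ on $m$ samples scales as $\gamma^{-k_L/(k_L+2)}m^{-1/2}$, and that this exponent cannot be improved.

### 1.2 Notation and Definitions

We write $\rho(z)=\max(0,z)$, and $\mathrm{nnz}$ for the number of non-zero entries. The data lie in $\mathcal X\subseteq[-1,1]^d$, and $\|f\|$ is the supremum of $|f|$ over $\mathcal X$.

Let $k>0$ and $C_M\ge1$. We call $\mathcal X$ **$C_M$-regular of dimension $k$** if, for every $r>0$, it is covered by at most $\max\{1,(C_M/r)^k\}$ balls of $l_\infty$ radius $r$. The Euclidean covering assumption of [23, 26] implies this.

For integer $k$, we call $\mathcal X=\{\boldsymbol x(\boldsymbol t):\boldsymbol t\in[0,1]^k\}$ a **Lipschitz graph** if $x_i(\boldsymbol t)=t_i$ for $i\le k$ and every coordinate is $C_M$-Lipschitz in $\boldsymbol t$ for the $l_\infty$ norm. Such a graph is $C_M$-regular of dimension $k$.

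We set

$$k_0=0,\qquad k_{l+1}=k\Big(1+\frac{k_l}2\Big),\qquad a_l=\frac12+\frac1{k_l}\quad(l\ge1).$$

The exponents $a_l$ decrease, exceed $1/2$, and satisfy

$$a_{l+1}=\frac12+\frac1k\Big(1-\frac1{2a_l}\Big).\tag{1}$$

The constants $c$ and $C$, and those in $O(\cdot)$, depend only on $k$, $L$ and $C_M$. We write $A\lesssim B$ for $A\le C(\log s)^CB$, where $s\ge3$ is the parameter budget.

## 2 Pruning Rates

Let $\mathcal F_L$ be the class of scalar ReLU networks with $L$ weight layers and any widths, in which the incoming weights and bias of each neuron have total $l_1$ norm at most one. Thus $\mathcal F_1$ consists of the functions $v_0+\sum_iv_ix_i$, and $\mathcal F_{l+1}$ consists of the functions

$$f=v_0+\sum_{i}v_i\,\rho(g_i),\qquad g_i\in\mathcal F_l,\tag{2}$$

with $\sum_{i\ge0}|v_i|\le1$ in both cases.

Each $\mathcal F_l$ is convex and symmetric. Its members are bounded by one and are $1$-Lipschitz for $l_\infty$. After rescaling neurons, $\mathcal F_L$ is the unit ball of the path norm [22], so for path norm $B$ all errors below are multiplied by $B$. The same normalization appears in Xu and Mannor [29], whereas [23] uses spectral norms.

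Let $\mathcal P(L,s)$ be the class of ReLU networks with $L$ weight layers and at most $s$ non-zero weights and biases, whose values are unrestricted. Such a network needs at most $s$ hidden neurons. In a fully connected architecture of depth $L$ and widths at least $s$, the class $\mathcal P(L,s)$ is therefore exactly what one can obtain by keeping $s$ parameters and refitting them.

**Theorem 2.1.** *Let $f\in\mathcal F_L$ and $s\ge3$.*

*(a) If $\mathcal X$ is a $k$-dimensional Lipschitz graph, some $\hat f\in\mathcal P(L,s)$ satisfies*

$$\|f-\hat f\|\lesssim s^{-\frac12-\frac1{k_L}}.$$

*(b) Let $\mathcal X$ be any $C_M$-regular set of dimension $k$. For every probability measure $\mu$ on $\mathcal X$ and every $\alpha>0$, some $\hat f\in\mathcal P(L+4,s)$ satisfies the same bound outside a set of $\mu$-measure at most $\alpha$.*

The bound in (b) depends on neither $\mu$ nor $\alpha$. In particular, it can be met at every point of a training set of any size.

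**Theorem 2.2.** *Let $k>0$, $L,L'\ge1$ and $s\ge3$. There exist a finite $1$-regular set $\mathcal Z\subseteq[-1,1]^d$ of dimension $k$, with $d\le(L's)^C$, and a network $f\in\mathcal F_L$ with the following property. Every $\hat f\in\mathcal P(L',s)$ satisfies*

$$|f-\hat f|\ge c\,\big(L's\log(L's)\big)^{-\frac12-\frac1{k_L}}$$

*on at least a quarter of $\mathcal Z$. For integer $k$, the set $\mathcal Z$ can be placed on a Lipschitz graph with $C_M=1$.*

The proofs are in Appendices A and B. Together, the theorems identify the optimal exponent $a_L$:

| | $L=1$ | $L=2$ | $L=3$ | $L\to\infty$ |
|---|---|---|---|---|
| $k=1$ | $3/2$ | $7/6$ | $15/14$ | $1$ |
| $k=2$ | $1$ | $3/4$ | $2/3$ | $1/2$ |
| $k=4$ | $3/4$ | $7/12$ | $15/28$ | $1/2$ |

Both effects proposed in [23] are thus real limits of pruning, and they interact. For $k>2$, the advantage $a_L-1/2$ of low-dimensional data decays like $(2/k)^L$.

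The same law describes remaining depth. Hidden layers are $1$-Lipschitz, so the latent representations also form a regular set of dimension $k$. If only the last $r$ layers are compressed, Theorem 2.1(b) gives the exponent $a_r$. This is again optimal, since the frozen layers may simply pass on the hard data as $(1+\boldsymbol x)/2$.

The networks of Theorem 2.1 contain some newly fitted neurons. Most of the gain survives if these are forbidden.

**Theorem 2.3.** *Let $\mathcal X$ be $C_M$-regular of dimension $k$, and let $f\in\mathcal F_L$. There is $\hat f\in\mathcal P(L,s)$, built only from copies of the neurons of $f$ and reweighted copies of their connections, such that*

$$\|f-\hat f\|\lesssim s^{-\frac12-\frac1{k'_L}},\qquad k'_L=2\Big(1+\frac k2\Big)^L-2.$$

Here $k_L\le k_L'\le(1+2/k)^Lk_L$, so the two dimensions are close when $k\gg L$.

A single round of hard thresholding has no such guarantee, even for $k=L=1$. Take $p$ inputs equal to $t$ with weights $1/(2p)$, and $2p$ inputs equal to $|t-\frac12|$ with weights $1/(4p)$. Keeping the $s\le p$ largest weights leaves an affine function of $t$. Its error is at least $1/8$, however the survivors are refitted.

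## 3 The Pruning Scheme

### 3.1 Multilevel decomposition

Sampling the inputs of each neuron recursively multiplies the cost at every layer. We avoid this by telescoping, as in multilevel Monte Carlo [12]. Related decompositions have been used for the entropy of convex hulls [8] and for the description length of networks [9].

For $f$ as in (2), fix a pruned version $g_{i,j}$ of $g_i$ with budget $2^j$, and put

$$h_{i,0}=\rho(g_{i,0}),\qquad h_{i,j}=\rho(g_{i,j})-\rho(g_{i,j-1}),\qquad f_j=\sum_iv_ih_{i,j}.\tag{3}$$

A term of $f_j$ costs about $2^j$ parameters and has size about $2^{-ja_l}$. With budget $n$ we can afford $M_j=\lceil n/2^j\rceil$ such terms.

### 3.2 Correction on the manifold

Sampling $M_j$ terms leaves an error whose *Lipschitz constant* is also small, about $M_j^{-1/2}$. On $k$-dimensional data, a small auxiliary network with $O(n)$ parameters can therefore reduce that error to $M_j^{-1/2}n^{-1/k}$. We call this network a corrector. It must be Lipschitz itself, so that the argument can be repeated at the next layer.

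**Algorithm 1** (prune $f\in\mathcal F_{l+1}$ with budget $n$)

1. For $j=0,\dots,\lfloor\log_2n\rfloor$, form $f_j$ from recursively pruned neurons. First-layer neurons are pruned by Lemma A.1.
2. Replace $f_j$ by a sample of $M_j$ of its terms.
3. If $2^{-ja_l}>n^{-1/k}$, add a corrector for the sampling error.
4. Return $v_0$ plus the sum over $j$.

The error at level $j$ is about $(2^j/n)^{1/2}\min\{2^{-ja_l},n^{-1/k}\}$. It peaks where the two terms in the minimum agree, which produces the recursion (1).

## 4 Generalization Error

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $(\boldsymbol x_i,y_i)_{i\le m}$ be an i.i.d. sample with $m\ge2$.

**Definition 4.1** (Generalization error at margin $\gamma$).

$$\mathrm{GE}_\gamma(f)=P\big(yf(\boldsymbol x)\le0\big)-\frac1m\#\{i:y_if(\boldsymbol x_i)<\gamma\}.$$

**Theorem 4.1.** *Let $\mathcal X$ be $C_M$-regular of dimension $k$, and let $0<\gamma<1/3$. With probability at least $1-\delta$, every $f\in\mathcal F_L$ satisfies*

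$$\mathrm{GE}_\gamma(f)\le C\,\frac{\gamma^{-k_L/(k_L+2)}}{\sqrt m}\,\log^C(1/\gamma)\,\log m\,\sqrt{\log 2d}\;+\;C\sqrt{\frac{\log(4/\delta)}m}.$$

*Conversely, for every sufficiently small $\gamma$ there are such a set $\mathcal X$, with $d\le\gamma^{-C}$, and a distribution $P$ for which*

$$\mathbb E\sup_{f\in\mathcal F_L}\mathrm{GE}_\gamma(f)\ge c\,\frac{\gamma^{-k_L/(k_L+2)}}{\sqrt m}\qquad\text{whenever } m\ge C\gamma^{-1/a_L}.$$

The proof is in Appendix C. The robustness argument of [23, 26, 29] gives the factor $\gamma^{-k/2}$, and norm-based bounds [13] give $\gamma^{-1}$. Our exponent is strictly smaller than both, for all $k$ and $L$. Hard thresholding keeps a network inside $\mathcal F_L$, so the theorem covers a trained network and all its thresholded versions at once.

## 5 Conclusion

A single number, $k_L$, governs both the optimal sparsity and the margin generalization error of norm-bounded ReLU networks on $k$-dimensional data. Our results are sharp in the exponent at each fixed depth. The logarithmic factors grow with $L$, and we have not optimized them.

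Two questions remain. First, for regular sets that are not graphs, and with no extra layers allowed, we only know that the relevant dimension lies between $k_L$ and $k_L'$. Second, our hard manifolds have large ambient dimension and no curvature bound. Flatter manifolds can allow faster rates, as they do for one hidden layer [24, 25].

## Appendix

### A. Proof of Theorems 2.1 and 2.3

We begin with two published results. We then prove two lemmas for shortening sums, construct the correctors, and finish by induction on depth. Throughout, $\eta=s^{-a_1}$.

**Partial colouring** (Lovett and Meka [16]). Let $\boldsymbol y_b\in\mathbb R^q$ and $c_b\ge0$ be finitely many vectors and numbers with $\sum_be^{-c_b^2/16}\le q/16$. Then some $\boldsymbol\chi\in[-1,1]^q$ has at least $q/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle\boldsymbol\chi,\boldsymbol y_b\rangle|\le c_b\|\boldsymbol y_b\|_2$ for all $b$. Their version gives coordinates arbitrarily close to $\pm1$, and this form follows by compactness.

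**Shallow approximation** (Siegel [24]). On the Euclidean unit ball of $\mathbb R^k$, let $F(\boldsymbol t)=\int\rho(\boldsymbol\omega\cdot\boldsymbol t-b)\,d\nu$, where $\nu$ is a probability measure on $S^{k-1}\times[-1,1]$. For every $n$ there is a combination $Q$ of $n$ such ReLUs with

$$\|F-Q\|_\infty=O\big(n^{-\frac12-\frac3{2k}}\big),\qquad\|\nabla F-\nabla Q\|_\infty=O\big(n^{-\frac12-\frac1{2k}}\big).$$

#### A.1 Shortening a sum

The first lemma uses repeated partial colouring, in the manner of [19, 24].

**Lemma A.1.** *Let $\mathcal X$ be regular. Let the functions $h_i$ be bounded by $H$ and $\Lambda$-Lipschitz for $l_\infty$, and let $\|\boldsymbol v\|_1\le1$. For each integer $1\le M\le s$ there is $\boldsymbol u$, supported within the support of $\boldsymbol v$, with $\mathrm{nnz}(\boldsymbol u)\le96M$, $\|\boldsymbol u\|_1=\|\boldsymbol v\|_1$ and*

$$\Big\|\sum_i(u_i-v_i)h_i\Big\|\lesssim M^{-1/2}\min\{H,\Lambda M^{-1/k}\}+\Lambda\eta.$$

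*Proof.* Choose at most $M$ anchor points in $\mathcal X$ so that every $\boldsymbol x$ is within $O(M^{-1/k})$ of an anchor $\pi(\boldsymbol x)$. Then

$$|h_i(\boldsymbol x)-h_i(\pi(\boldsymbol x))|\le R,\qquad R=O(\min\{H,\Lambda M^{-1/k}\}).$$

Let $\mathcal N\subseteq\mathcal X$ be an $\eta$-net of size $s^{O(1)}$.

Start from $\boldsymbol u=\boldsymbol v$, and suppose that $p=\mathrm{nnz}(\boldsymbol u)>96M$. Let $I$ index the $q=\lceil p/2\rceil$ non-zero entries of smallest magnitude. Each has magnitude at most $2/p$. Apply partial colouring in $\mathbb R^I$ to the following vectors:

- $(|u_i|)_i$, and $(u_ih_i(\boldsymbol z))_i$ for each anchor $\boldsymbol z$, with $c_b=0$;
- $\big(u_i[h_i(\boldsymbol x)-h_i(\pi(\boldsymbol x))]\big)_i$ for each $\boldsymbol x\in\mathcal N$, with $c_b=4\sqrt{\log|\mathcal N|}$.

The hypothesis holds because $M+2\le q/16$. After changing the sign of $\boldsymbol\chi$ if necessary, at least $q/4$ of its coordinates equal $-1$. Replace $u_i$ by $(1+\chi_i)u_i$ for $i\in I$.

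This preserves the $l_1$ norm and leaves at most $7p/8$ non-zero entries. The sum $\sum_i u_ih_i$ is unchanged at the anchors, so on $\mathcal N$ it changes by $O(R\sqrt{\log s/p})$. Repeat until $p\le96M$. The changes are dominated by a geometric series with sum $O(R\sqrt{\log s/M})$. Passing from $\mathcal N$ to $\mathcal X$ adds at most $2\Lambda\eta$. ∎

For the rest of the proof of Theorem 2.1, $D$ is a metric on $\mathcal X$ that dominates the $l_\infty$ distance and has an $\eta$-net of size $s^{O(1)}$. Lipschitz constants $\mathrm{Lip}(\cdot)$ refer to $D$.

**Lemma A.2.** *Let $\|h_i\|\le H$, $\mathrm{Lip}(h_i)\le\Lambda$ and $\|\boldsymbol v\|_1\le1$. For each integer $M\ge1$ there is $\boldsymbol u$ with $\mathrm{nnz}(\boldsymbol u)\le M$ and $\|\boldsymbol u\|_1\le1$ such that $E=\sum_i(v_i-u_i)h_i$ satisfies*

$$\|E\|\lesssim HM^{-1/2}+\Lambda\eta.$$

*Moreover, some function $\tilde E$ has $\|E-\tilde E\|\le4\Lambda\eta$ and $\mathrm{Lip}(\tilde E)\lesssim\Lambda M^{-1/2}$.*

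*Proof.* We may assume $\boldsymbol v\ne0$. Draw $M$ independent indices with probabilities $|v_i|/\|\boldsymbol v\|_1$, and average the functions $\|\boldsymbol v\|_1\mathrm{sign}(v_i)h_i$. For distinct points $\boldsymbol x,\boldsymbol x'$ of the net, the quantities

$$E(\boldsymbol x)\qquad\text{and}\qquad\frac{E(\boldsymbol x)-E(\boldsymbol x')}{D(\boldsymbol x,\boldsymbol x')}$$

are averages of $M$ independent centred variables, bounded by $2H$ and $2\Lambda$ respectively. By Hoeffding's inequality and a union bound, some draw makes all of them $O(H\sqrt{\log s/M})$ and $O(\Lambda\sqrt{\log s/M})$ respectively.

Let $\tilde E$ extend the restriction of $E$ to the net without increasing its Lipschitz constant (McShane's extension). Both $E$ and $\tilde E$ are $2\Lambda$-Lipschitz on $\mathcal X$, which gives the bounds away from the net. ∎

#### A.2 Correctors

For every integer $1\le n\le s$ and every Lipschitz function $E$, we need a function $Q$ with

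$$\|E-Q\|\lesssim n^{-1/k}\,\mathrm{Lip}(E),\qquad\mathrm{Lip}(Q)\lesssim\mathrm{Lip}(E).\tag{4}$$

Adding $Q$ to the pre-activation of a neuron in layer two or higher must cost $O(n)$ parameters.

**Lemma A.3.** *On a Lipschitz graph, with $D$ the $l_\infty$ distance, (4) holds for a network $Q$ with one hidden layer and $O(n)$ parameters.*

*Proof.* We work in the variable $\boldsymbol t$, which is part of the input. Distances in $\boldsymbol t$ and in $\boldsymbol x$ agree up to the factor $C_M$. For $k=1$, use piecewise linear interpolation.

For $k\ge2$, normalize $\mathrm{Lip}(E)=1$ and subtract a constant. Then extend $E$ to an $O(1)$-Lipschitz function supported in a fixed ball of $\mathbb R^k$. Let $F$ be its convolution with a Gaussian of width $\delta=n^{-1/k}$. We have $\|E-F\|_\infty=O(\delta)$, $\|\nabla F\|_\infty=O(1)$ and

$$\int|\boldsymbol\xi|^{k+3}|\hat F(\boldsymbol\xi)|^2d\boldsymbol\xi\le C\delta^{-(k+1)}\int|\nabla E|^2=O(\delta^{-(k+1)}).\tag{5}$$

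We now use the Radon transform argument of [18]. Fourier inversion in polar coordinates gives

$$F(\boldsymbol t)=\int_{S^{k-1}}G_{\boldsymbol\omega}(\boldsymbol\omega\cdot\boldsymbol t)\,d\boldsymbol\omega,\qquad G_{\boldsymbol\omega}(z)=\frac1{2(2\pi)^k}\int_{\mathbb R}\hat F(\tau\boldsymbol\omega)|\tau|^{k-1}e^{i\tau z}d\tau.$$

By Plancherel's theorem, $\iint|G''_{\boldsymbol\omega}(b)|^2\,db\,d\boldsymbol\omega$ is a constant multiple of the left side of (5). On the ball of radius $\sqrt k$, Taylor's formula writes $F$ as an affine function plus

$$\int_{S^{k-1}}\int_{-\sqrt k}^{\sqrt k}\rho(\boldsymbol\omega\cdot\boldsymbol t-b)\,G''_{\boldsymbol\omega}(b)\,db\,d\boldsymbol\omega.$$

By Cauchy–Schwarz, the signed measure in this integral has total variation $O(\delta^{-(k+1)/2})$. Rescale the ball and apply Siegel's theorem to the positive and negative parts. Since $n=\delta^{-k}$, the error is $O(\delta)$ in value and $O(1)$ in gradient. The affine part costs $O(1)$ parameters, because $t_i=\rho(t_i)$ on the cube. ∎

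The hidden units of $Q$ are non-negative. They can be carried to any later layer by unit weights, at a total cost of $O(n)$.

On a general regular set there are no latent coordinates to read, and computing one distance costs about $d$ weights. The next lemma lets us locate a point from few coordinates. It is a halving argument, related to Indyk's $l_\infty$ search trees [15]. Write $\|\boldsymbol x\|_I=\max_{i\in I}|x_i|$, with $\|\boldsymbol x\|_\emptyset=0$.

**Lemma A.4.** *Let $\delta>0$ and $J=\lfloor\log_2s\rfloor+1$. For any non-empty set $\mathcal R\subset\mathbb R^d$ of at most $s$ points, there are $\boldsymbol c\in\mathcal R$ and a set $I$ of fewer than $J$ coordinates such that*

$$\boldsymbol c'\in\mathcal R,\ \ \|\boldsymbol c'-\boldsymbol c\|_I\le2\delta\quad\Longrightarrow\quad\|\boldsymbol c'-\boldsymbol c\|_\infty\le4J\delta.$$

*Proof.* Put $\mathcal R(\boldsymbol c,I)=\{\boldsymbol z\in\mathcal R:\|\boldsymbol z-\boldsymbol c\|_I\le2\delta(J-|I|)\}$. Start with any $\boldsymbol c$ and $I=\emptyset$.

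Suppose the implication fails at $\boldsymbol c'$ in coordinate $i$. Then $i\notin I$, and the sets $\mathcal R(\boldsymbol c,I\cup\{i\})$ and $\mathcal R(\boldsymbol c',I\cup\{i\})$ are disjoint subsets of $\mathcal R(\boldsymbol c,I)$. Each contains its own centre. Move to the smaller one. After $J$ moves we would have a non-empty set of size at most $s2^{-J}<1$, so the process stops earlier. ∎

**Lemma A.5.** *On a regular set there is a metric $D$ as in Section A.1 for which (4) holds, with $Q$ a linear combination of at most $n$ members of a fixed family of indicator functions. Five hidden layers with $O(s\log s)$ parameters compute the whole family, outside a set of $\mu$-measure at most $\alpha$.*

*Proof.* **The finest partition.** Cover $\mathcal X$ by at most $s$ balls of radius $\delta=C_Ms^{-1/k}$. Apply Lemma A.4 to their centres repeatedly, each time removing the selected centre. This orders the centres as $\boldsymbol c_1,\boldsymbol c_2,\dots$, with coordinate sets $I_1,I_2,\dots$. Define

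$$\mathcal B_p=\{\boldsymbol x\in\mathcal X:\|\boldsymbol x-\boldsymbol c_p\|_{I_p}\le\delta\},\qquad\mathcal C_p=\mathcal B_p\setminus\bigcup_{q<p}\mathcal B_q.$$

The non-empty sets $\mathcal C_p$ form a partition $\Pi_0$ of $\mathcal X$.

Suppose $\boldsymbol x\in\mathcal C_p$ lies in the covering ball around $\boldsymbol c_q$. Then $q\ge p$, so $\boldsymbol c_q$ was still present when $\boldsymbol c_p$ was selected. Also $\|\boldsymbol c_q-\boldsymbol c_p\|_{I_p}\le2\delta$. Hence $\|\boldsymbol x-\boldsymbol c_p\|_\infty\le r_0$, where $r_0=(4J+1)\delta$.

**Coarser partitions.** Let $r_j=4^jr_0$. To form $\Pi_j$, take a smallest cover of $\mathcal X$ by balls of radius $r_j$. Assign each cell of $\Pi_{j-1}$ to a ball that it meets, and merge the cells assigned to the same ball. By induction, the cells of $\Pi_j$ have diameter at most $2r_j+2\cdot4r_{j-1}=4r_j$. For $j\ge1$ there are at most $\max\{1,(C_M/r_j)^k\}$ of them, so only $O(\log s)$ of the partitions are non-trivial. Our family consists of the indicators of all their cells.

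**The metric.** Let $U(\boldsymbol x,\boldsymbol x')$ be the largest $r_j$ for which $\Pi_j$ separates the two points, or zero if there is none. The partitions are nested, so $U$ satisfies the triangle inequality. Let $D$ be the maximum of $U$ and the $l_\infty$ distance. Cells of $\Pi_j$ still have $D$-diameter at most $4r_j$. Intersecting the cells of $\Pi_0$ with a cover by balls of radius $\eta/2$ gives an $\eta$-net for $D$ of size $s^{O(1)}$.

**The corrector.** Given $n$, take the least $j\ge1$ with $r_j\ge C_Mn^{-1/k}$. Then $|\Pi_j|\le n$ and $r_j\lesssim n^{-1/k}$. On each cell of $\Pi_j$, let $Q$ equal the value of $E$ at one chosen point of that cell. Then $\|E-Q\|\le4r_j\mathrm{Lip}(E)$. Points in different cells have $D\ge r_j$, so $\mathrm{Lip}(Q)\le9\,\mathrm{Lip}(E)$. This proves (4).

**The network.** The five layers compute, in order:

1. $\rho(\pm(x_i-c_{p,i})-\delta)$ for all $p$ and $i\in I_p$. Call their sum for a given $p$ by the name $\Sigma_p$.
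2. $\beta_p=\rho(1-K\Sigma_p)$, for a large number $K$.
3. The sums of the $\beta_p$ over all dyadic intervals of indices.
4. $\rho(\beta_p-\sum_{q<p}\beta_q)$, each from $O(\log s)$ dyadic sums.
5. For each cell of each $\Pi_j$, the sum of the fourth-layer units belonging to it.

Each layer uses $O(s\log s)$ parameters. Unless $0<\Sigma_p<1/K$ for some $p$, the second layer computes the indicators of the $\mathcal B_p$ and the fourth computes those of the $\mathcal C_p$. The exceptional set decreases to the empty set as $K\to\infty$, so its measure is at most $\alpha$ for large $K$. ∎

#### A.3 Induction on depth

*Proof of Theorem 2.1.* In case (b), treat the exact indicators of Lemma A.5 as freely available for now. We show that for every $l\le L$, every $g\in\mathcal F_l$ and every integer $1\le n\le s$, there is a network $\hat g$ of depth $l$ with

$$\mathrm{nnz}(\hat g)\lesssim n,\qquad\|g-\hat g\|\lesssim n^{-a_l},\qquad\mathrm{Lip}(\hat g)\lesssim1.\tag{6}$$

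Note that $\eta\le n^{-a_l}$ throughout. For $l=1$, keep the bias and apply Lemma A.1 to the coordinate functions with $M=n$.

Assume (6) for $l$, and let $f$ be as in (2). Define (3) using the approximants from (6) with budgets $2^j\le n$. Then

$$\|h_{i,j}\|\lesssim2^{-ja_l},\qquad\mathrm{Lip}(h_{i,j})\lesssim1,\qquad\Big\|f-v_0-\sum_{j=0}^{\lfloor\log_2n\rfloor}f_j\Big\|\lesssim n^{-a_l}\le n^{-a_{l+1}}.$$

Apply Lemma A.2 to $f_j$ with $M_j=\lceil n/2^j\rceil$. If $2^{-ja_l}>n^{-1/k}$, add a corrector with budget $n$ for the function $\tilde E$ given by that lemma. In either case, the error at level $j$ is

$$\lesssim(2^j/n)^{1/2}\min\{2^{-ja_l},n^{-1/k}\}+\eta.$$

Now use $\min\{A,B\}\le A^\theta B^{1-\theta}$ with $\theta=1/(2a_l)\in(0,1)$. The powers of $2^j$ cancel, and by (1) the first term is at most

$$n^{-1/2}\,n^{-(1-\theta)/k}=n^{-a_{l+1}}.$$

Level $j$ uses $\lesssim M_j2^j+n\lesssim n$ parameters and has Lipschitz constant $\lesssim1$. Summing over the $O(\log s)$ levels proves (6) for $l+1$.

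Take $l=L$ and $n=s$. In case (a), the resulting network has depth $L$.

In case (b), carry each input that is used through four layers, as $1+x_i\ge0$. The first hidden layer of the pruned network then sits beside the fifth layer of Lemma A.5. Correctors are needed only after this layer, and the indicators can be carried forward by unit weights. The total depth is $L+4$.

In both cases the network has $\lesssim s$ parameters. Running the construction with budget $\lfloor s/(C\log^Cs)\rfloor$ brings the count down to $s$ and changes only the logarithmic factor in the error. If that budget is below $3$, the zero network suffices. ∎

*Proof of Theorem 2.3.* Repeat the induction with the $l_\infty$ metric and no correctors, using Lemma A.1 in place of Lemma A.2. If the current exponent is $a=\frac12+\frac1\kappa$, the error at level $j$ is

$$\lesssim(2^j/n)^{1/2}\min\{2^{-ja},(2^j/n)^{1/k}\}+\eta.$$

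The choice $\theta=(\frac12+\frac1k)/(a+\frac1k)\in(0,1)$ cancels the powers of $2^j$. The new exponent is $\frac12+\frac{1-\theta}k=\frac12+\frac1{\kappa'}$, where

$$\kappa'+2=(\kappa+2)(1+k/2).$$

It is smaller than $a$, so the truncation error $n^{-a}$ is absorbed. Starting from $\kappa=k$ at depth one gives $k_L'$ at depth $L$. ∎

### B. Proof of Theorem 2.2

We first bound the capacity of sparse networks. We then construct a data set on which $\mathcal F_L$ realizes every sufficiently small function.

A fixed ReLU architecture with $s$ parameters and $L'$ layers has VC dimension and pseudo-dimension $O(L's\log s)$ [6]. After deleting unused neurons, $\mathcal P(L',s)$ is a union of at most $(CL's^2d)^s$ such architectures. By Sauer's lemma, both dimensions of $\mathcal P(L',s)$ are therefore at most

$$V=CL's\log(L'sd).\tag{7}$$

**Lemma B.1.** *For every $M$ there is a family $\mathcal H$ of $O(M^2)$ vectors in $\{\pm1\}^M$ with the following property. Each $\boldsymbol z$ with $\|\boldsymbol z\|_\infty\le(3M)^{-1/2}$ can be written as $|\mathcal H|^{-1}\sum_{\boldsymbol h\in\mathcal H}\sigma_{\boldsymbol h}\boldsymbol h$ with all $|\sigma_{\boldsymbol h}|\le1$.*

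*Proof.* Take a four-wise independent family of this size [2]. For uniform $\boldsymbol h\in\mathcal H$ and $Y=\langle\boldsymbol h,\boldsymbol y\rangle$, we have $\mathbb EY^2=\|\boldsymbol y\|_2^2$ and $\mathbb EY^4\le3\|\boldsymbol y\|_2^4$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\|\boldsymbol y\|_2}{\sqrt3}\ge\frac{\|\boldsymbol y\|_1}{\sqrt{3M}}.\tag{8}$$

The left side is the support function of the compact convex set of representable vectors. The right side is the support function of the cube. Hence the first set contains the second. ∎

**Proposition B.2.** *For every $n\ge1$ there is a $1$-regular set $\mathcal Z$ of dimension $k$, with $n\le|\mathcal Z|\le Cn$ and $d\le Cn^2$, such that every function on $\mathcal Z$ bounded by $cn^{-a_L}$ is the restriction of a member of $\mathcal F_L$. For integer $k$, the set can be placed on a Lipschitz graph with $C_M=1$.*

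The set has $L$ scales. Each layer uses the output of the previous layer to choose the signs of the features at the next finer scale.

*Proof.* **The data.** Let $T=n^{1/k_L}$. For $1\le l\le L$ put

$$q_l=\big\lceil T^{(k/2)^{l-1}}\big\rceil,\qquad M_l=\lceil q_l^k\rceil,\qquad n_l=M_1\cdots M_l,$$

and let $n_0=1$. Then $T^{k_l}\le n_l\le CT^{k_l}$. Define amplitudes by

$$\delta_1=\frac{c_0}T,\qquad\delta_{l+1}=\frac{\delta_l}{14\sqrt{M_l}}=\frac{c_0}{14^l\,T\sqrt{n_l}}.$$

The recursion for $k_l$ gives $\delta_l\le c_0T^{-1-k_{l-1}/2}=c_0T^{-k_l/k}$. For a small constant $c_0$ we therefore have

$$\delta_l\le2^{-l-2}\,n_l^{-1/k}\quad(1\le l\le L),\qquad\delta_{L+1}\ge cn^{-a_L}.\tag{9}$$

The points of $\mathcal Z$ are indexed by $(j_1,\dots,j_L)\in[M_1]\times\dots\times[M_L]$. Let $\mathcal H_l$ be the family of Lemma B.1 for $M_l$. For each $l$ and each $\boldsymbol h\in\mathcal H_l$ there is one input coordinate,

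$$x_{l,\boldsymbol h}=\delta_l\,h(j_l).$$

**Regularity.** Given $r>0$, let $l\le L$ be the largest index with $\delta_l>r$. If there is none, one ball covers $\mathcal Z$. Otherwise, the points sharing $(j_1,\dots,j_l)$ lie in a single ball of radius $r$. So $n_l$ balls suffice, and $n_l\le\delta_l^{-k}\le r^{-k}$ by (9).

**Placement on a graph.** For integer $k$, identify $j_l$ with a vector in $\{0,\dots,q_l-1\}^k$. Put

$$\lambda_l=\prod_{i\le l}(2q_i)^{-1}=2^{-l}n_l^{-1/k},$$

and prepend the $k$ coordinates $\boldsymbol t=\sum_l\lambda_lj_l$. Downward induction on $l$ gives $\sum_{i>l}(q_i-1)\lambda_i\le\lambda_l/2$, so $\boldsymbol t\in[0,1]^k$. Two points with different $j_l$ first differ at some level $i\le l$. Their distance in $\boldsymbol t$ is at least $\lambda_i/2\ge\lambda_l/2\ge2\delta_l$.

Each coordinate $x_{l,\boldsymbol h}$ is therefore $1$-Lipschitz in $\boldsymbol t$ on $\mathcal Z$. Extending each one to $[0,1]^k$ and clipping to $[-1,1]$ gives the graph.

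**The networks.** We show by induction that every function of $(j_1,\dots,j_l)$ bounded by $\delta_{l+1}$ agrees on $\mathcal Z$ with a member of $\mathcal F_l$. The main step is to realize in $\mathcal F_l$ the products

$$\tfrac18\,\sigma(j_1,\dots,j_{l-1})\,x_{l,\boldsymbol h}\tag{10}$$

for all sign patterns $\sigma$. For $l=1$ the sign is a constant, and this is immediate.

For $l\ge2$, the induction hypothesis gives $g\in\mathcal F_{l-1}$ equal to $\delta_l\sigma$ on $\mathcal Z$. The function $y=x_{l,\boldsymbol h}/2$ also belongs to $\mathcal F_{l-1}$. Indeed, $x/2=\frac12\rho(x)-\frac12\rho(-x)$, and non-negative values pass through further layers unchanged. Since $|y|\le|g|$ on $\mathcal Z$,

$$\frac14\Big(\Big|\frac{g+y}2\Big|-\Big|\frac{g-y}2\Big|\Big)=\frac{\sigma y}4=\frac18\,\sigma\,x_{l,\boldsymbol h}.$$

The left side combines four ReLUs of members of $\mathcal F_{l-1}$, with coefficients $\pm\frac14$. It thus lies in $\mathcal F_l$.

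By convexity, (10) is realized for every $\sigma$ with values in $[-1,1]$. So is every average

$$\frac{\delta_l}{8}\cdot\frac1{|\mathcal H_l|}\sum_{\boldsymbol h\in\mathcal H_l}\sigma_{\boldsymbol h}(j_1,\dots,j_{l-1})\,h(j_l),\qquad|\sigma_{\boldsymbol h}|\le1.$$

Apply Lemma B.1 separately for each value of $(j_1,\dots,j_{l-1})$. These averages include all functions of $(j_1,\dots,j_l)$ bounded by $\delta_l/(8\sqrt{3M_l})$, which is at least $\delta_{l+1}$. This completes the induction, and (9) gives the proposition. ∎

*Proof of Theorem 2.2.* Apply Proposition B.2 with $n=C_1L's\log(L's)$, and put $N=|\mathcal Z|$. Since $d\le Cn^2$, a large constant $C_1$ ensures $N\ge100V$ in (7). By Sauer's lemma, $\mathcal P(L',s)$ produces at most $(eN/V)^V<e^{N/8}$ sign patterns on $\mathcal Z$.

A uniformly random pattern lies within Hamming distance $N/4$ of a given one with probability at most $e^{-N/8}$. Hence some pattern $\sigma$ differs from every pattern of $\mathcal P(L',s)$ at more than $N/4$ points. Choose $f\in\mathcal F_L$ equal to $cn^{-a_L}\sigma$ on $\mathcal Z$. Wherever $\hat f$ has the wrong sign, its error is at least $cn^{-a_L}$. ∎

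### C. Proof of Theorem 4.1

Let $\mathrm{fat}(\gamma)$ be the fat-shattering dimension of $\mathcal F_L$ on $\mathcal X$. By Bartlett [5, Theorem 2], with probability at least $1-\delta$ every $f\in\mathcal F_L$ satisfies

$$\mathrm{GE}_\gamma(f)\le C\sqrt{\frac{\mathrm{fat}(\gamma/16)\log^2m+\log(4/\delta)}m}.$$

Suppose that $\mathcal F_L$ shatters a finite subset of $\mathcal X$ with margin $\gamma$. By Theorem 2.1(b), each shattering function is approximated on that subset, with error less than $\gamma$, by a member of $\mathcal P(L+4,s)$ with $s\le C\gamma^{-1/a_L}\log^C(1/\gamma)$. These sparse networks pseudo-shatter the subset. By (7),

$$\mathrm{fat}(\gamma)\le C\gamma^{-1/a_L}\log^C(1/\gamma)\log2d.$$

Since $1/(2a_L)=k_L/(k_L+2)$, the upper bound follows.

For the converse, Proposition B.2 gives a set $\mathcal Z$ whose size $N$ is of order $\gamma^{-1/a_L}$, and on which $\mathcal F_L$ realizes every $\pm\gamma$ pattern. Let $\boldsymbol x$ be uniform on $\mathcal Z$, and let $y$ be an independent fair sign. Every classifier then has risk at least $1/2$.

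Let $Y_{\boldsymbol z}$ be the sum of the sample labels at $\boldsymbol z$. Consider the network that outputs $\gamma$ times the majority label at each point, with ties broken arbitrarily. Its empirical margin error is

$$\frac12-\frac1{2m}\sum_{\boldsymbol z\in\mathcal Z}|Y_{\boldsymbol z}|.$$

For $m\ge N$ we have $\mathbb EY_{\boldsymbol z}^2=m/N$ and $\mathbb EY_{\boldsymbol z}^4\le4(m/N)^2$. The first inequality in (8) gives $\mathbb E|Y_{\boldsymbol z}|\ge\frac12\sqrt{m/N}$. Hence $\mathbb E\sup_f\mathrm{GE}_\gamma(f)\ge\frac14\sqrt{N/m}$, as required. ∎
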